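# An $O(n^{1/4+\epsilon})$-Approximation for Positive Semidefinite BQP and Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an $n\times n$ positive semidefinite matrix $Q$ and an integer $k$, the Binary Quadratic Programming problem (BQP) asks for a 0/1 vector $u$ with $k$ ones that maximizes $u^TQu$. Sparse PCA asks the same for unit vectors with at most $k$ nonzero entries. Core-sets give an approximation scheme for the closely related problem of choosing $k$ points of minimum variance, but that guarantee does not carry over to these maximization problems. The best published ratio for Sparse PCA is $n^{1/3}$.

For every fixed $\epsilon>0$, we give deterministic polynomial-time $O(n^{1/4+\epsilon})$-approximation algorithms for both problems, for all $k$ and all positive semidefinite $Q$. Time is measured in exact real arithmetic with eigendecompositions. The main tool is a family of tensor networks that can be read in two directions: one reading shows that a good solution gives the network a large value, and the other shows that the network has a small norm. The exponent $1/4$ matches the conjectured barrier on random planted instances of Sparse PCA.

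## 1 Introduction

Many selection problems ask for $k$ vectors, out of $n$, that point in a common direction. Formally, let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of a matrix $X$, and let $Q=XX^T$. Every positive semidefinite $Q$ has this form with $d\le n$. For $C\subseteq[n]$, let $Q_C$ be the principal submatrix on $C$.

In the PSD-BQP problem, we maximize $\|\mathrm{sum}(C)\|^2$ over $|C|=k$, where
$$\mathrm{sum}(C)=\sum_{i\in C}x_i .$$

In the SPARSE-PCA problem, we maximize $\mathrm{eig}(C)$ over $|C|\le k$, where
$$\mathrm{eig}(C)=\|Q_C\|_{op}=\Big\|\sum_{i\in C}x_ix_i^T\Big\|_{op}.$$
Its optimum is denoted by $\mathrm{eig}_{\rm OPT}(X)$. A $\rho$-approximation is a solution of value at least $1/\rho$ times the optimum.

Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\circ$ is the entrywise product. A tensor of order $M$ is an element of $(\mathbb R^d)^{\otimes M}$, and its $M$ factors are its *legs*. For $I=(i_1,\dots,i_M)$, let $x_I=x_{i_1}\otimes\cdots\otimes x_{i_M}$. We treat arithmetic, square roots and symmetric eigendecompositions as exact, and assume $n\ge2$. Two standard facts will be used often.

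**Fact 1.1** *If $A\preceq B$ and $G\succeq0$, then $A\circ G\preceq B\circ G$.*

**Fact 1.2** *For any tensors $r_i$ of the same order, $\|\sum_{i\in C}x_i\otimes r_i\|^2\le \mathrm{eig}(C)\sum_{i\in C}\|r_i\|^2$.*

**Outline and Contributions.** Section 2 reviews earlier work. Section 3 reduces PSD-BQP to SPARSE-PCA at a polylogarithmic loss. Section 4 proves our main result (Theorem 4.12): for every fixed $\epsilon>0$, both problems have deterministic polynomial-time $O(n^{1/4+\epsilon})$-approximations in the above model. Section 5 lists open questions.

## 2 A Survey: Approximating Sparse Quadratic Forms

### 2.1 Core-sets and BQP

Ding, Ma, and Yang [5] observe that, for points on a sphere about the origin, maximizing $\|\mathrm{sum}(C)\|^2$ is the same as minimizing the variance of $C$. Using the sampling lemma of Inaba, Katoh, and Imai [11], they obtain a $(1+\epsilon)$-approximation for the variance: guess a few points, and take the $k$ points nearest to their centroid.

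The equivalence preserves optimal solutions but not approximation ratios, so it does not give the approximation scheme for BQP announced in [5]. Indeed, PSD-BQP contains Max-Cut (take the Laplacian of a graph padded with isolated vertices), which has no such scheme unless P = NP [8]. We keep the template of guessing a few points and taking the $k$ best-scoring ones, but our scores come from tensors.

### 2.2 Worst-case algorithms

Chan, Papailiopoulos, and Rubinstein [3] approximate SPARSE-PCA within $\min\{\sqrt k,n^{1/3}\}$ by truncating the columns and the top eigenvector of $Q$. To our knowledge no better exponent has been published; see the recent account in [4]. Our probes generalize their column truncation.

Two neighboring results concern different objectives. Bhaskara *et al.* [2] obtain the ratio $n^{1/4+\epsilon}$ for Densest $k$-Subgraph, whose matrix has nonnegative entries. Hopkins and Tiegel [10] polynomially improve the approximation of the $2\to q$ norm, which has no cardinality constraint.

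### 2.3 Random instances

Average-case lower bounds for SPARSE-PCA begin with Berthet and Rigollet [1]. In the spiked covariance model with $k\approx\sqrt n$ and about $k\log n$ samples, the optimum is $O(1)$ when there is no spike. Yet the low-degree analysis of [6] predicts that no polynomial-time algorithm detects a spike of strength $n^{1/4-\epsilon}$. This is evidence, not a proof, that our exponent is optimal.

Fourth-moment tensors and tensor networks are known tools for random inputs [7, 9, 12]. As in [2], our task is to make such counting arguments work on every input. Our bounds on traces of powers use the standard trace method, in the form familiar from operator Hilbert spaces [13].

## 3 Binary Quadratic Programming vs. Sparse PCA

Suppose we have a $\rho$-approximation algorithm for SPARSE-PCA on at most $n$ points. We may assume $k<n$. Let $h=\min\{k,n-k\}$, let $\bar x$ be the centroid of all the points, and put
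$$\tilde x_i=x_i-\bar x,\qquad s(C)=\sum_{i\in C}\tilde x_i,\qquad \Delta=\max_{|C|\le h}\|s(C)\|.$$

**Lemma 3.1** *We can find a set $C$ with $|C|\le h$ and $\Delta^2\le O(\rho\log^3n)\,\|s(C)\|^2$.*

*Proof.* We remove points in rounds. Let $\theta$ be the SPARSE-PCA optimum, with sparsity $h$, of the remaining points $\tilde x_i$. The given algorithm yields a unit vector $g$ and at most $h$ points with $\sum\langle\tilde x_i,g\rangle^2\ge\theta/\rho$.

After possibly negating $g$, the nonnegative inner products $a_1\ge a_2\ge\cdots$ have squares summing to at least $\theta/(2\rho)$. So $ja_j^2\ge\theta/\rho'$ for some $j$, where $\rho'=2\rho\ln(en)$. Take the $j$ maximizing $ja_j^2$. The first $j$ points form a set $C'$ with $\|s(C')\|^2\ge|C'|\theta/\rho'$. Remove $C'$, and repeat until at least $h$ points have been removed.

Let $V=\sum\|s(C')\|^2$, summed over the rounds. Choosing signs greedily gives $\|\sum\pm s(C')\|^2\ge V$. Consider the last set, the union of the earlier sets with sign $+$, and the union of the earlier sets with sign $-$. Each has at most $h$ points, and one of them, $C$, has $\|s(C)\|^2\ge V/9$.

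For $t\le h$, let $\theta_t$ be the value of $\theta$ in the round that removes the $t$-th point. These values are nonincreasing, so $t\theta_t\le\rho'V$. Split a set attaining $\Delta$ into classes by removal rank in $[2^i,2^{i+1})$, for $2^i\le h$. The last class also receives all later and unremoved points. Class $i$ has at most $\min\{h,2^{i+1}\}$ points, so its sum has squared norm at most $2^{i+1}\theta_{2^i}\le2\rho'V$. Hence $\Delta\le(1+\log_2h)\sqrt{2\rho'V}$. □

It remains to obtain exactly $k$ points. Since $\sum_i\tilde x_i=0$, a random completion of $C$ to $h$ points has expected centered sum $\frac{n-h}{n-|C|}s(C)$. So the $h$ points with the largest $\langle\tilde x_i,s(C)\rangle$ have a centered sum of norm at least $\|s(C)\|/2$, and so does their complement. One of these two sets, $C_1$, has size $k$.

The set $C_2$ of the $k$ points with the largest $\langle x_i,\bar x\rangle$ has $\|\mathrm{sum}(C_2)\|\ge k\|\bar x\|$. With $\beta=\max_{j=1,2}\|\mathrm{sum}(C_j)\|$, we get $k\|\bar x\|\le\beta$ and $\|s(C)\|\le4\beta$. Every $k$-set has a sum of norm at most $k\|\bar x\|+\Delta$. This proves:

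**Theorem 3.2** *A $\rho$-approximation algorithm for SPARSE-PCA gives an $O(\rho\log^3n)$-approximation algorithm for PSD-BQP, with polynomial overhead.*

## 4 An Approximation Algorithm for Sparse PCA

We design a test that either finds a set of size at most $k$ with $\mathrm{eig}>1$, or certifies $\mathrm{eig}_{\rm OPT}(X)=O(n^{1/4+\epsilon})$. Fix an even integer $m\ge2$, and put
$$\delta=\frac1m,\qquad\lambda=\frac{2n}k,\qquad\sigma=\sqrt{\frac\lambda k},\qquad\kappa=\frac\lambda{\sqrt k},\qquad\mu=\kappa+\sigma^{-1/2}.$$

### 4.1 Probes

Let $\omega$ be a tensor with a chosen leg, and let $\omega_i$ be its contraction with $x_i$ on that leg. Let $T(\omega)$ consist of the $k$ indices with the largest $\|\omega_i\|$. To *probe* $\omega$ is to compute $\mathrm{eig}(T(\omega))$. The probe *passes* if this is at most 1. A probe that fails ends the test with the desired set.

**Fact 4.1** *If the probe passes, then $\sum_{i\in C}\|\omega_i\|^2\le\|\omega\|^2$ whenever $|C|\le k$, and $\|\omega_i\|^2\le\|\omega\|^2/k$ for $i\notin T(\omega)$.*

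To probe $\omega$ *fully* is to probe every leg of every tensor obtained by contracting some legs of $\omega$ with input points. This takes polynomial time when the order is bounded. We write $\omega_I$ for the contraction of specified legs with $x_I$.

The *basic probes* are as follows. Split $[n]$ into at most $\lambda$ blocks of size at most $k$, and check that each has $\mathrm{eig}\le1$. Also probe each vector $x_i$. If all of these pass, then
$$Q\preceq\lambda I,\qquad\|x_i\|\le1,\qquad\sum_{j\in C}Q_{ij}^2\le\|x_i\|^2\ \ (|C|\le k),\qquad Q_{ij}^2\le\frac{\|x_i\|^2}k\ \ (j\notin T(x_i)).\tag{1}$$

### 4.2 Regular point sets

Let $N=I+Q\circ Q$. For an orthogonal projector $\Pi$ on $\mathbb R^n$, write $\bar\Pi=I-\Pi$.

**Definition 4.2 (Regular)** *The point set $X$ is regular, with projector $\Pi$, if*
$$\Pi N\Pi\preceq3I\qquad\text{and}\qquad X^T\big((\bar\Pi N\bar\Pi)\circ Q\big)X\preceq3\kappa^2I.$$

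**Lemma 4.3** *Suppose $\|x_i\|\le1$ for all $i$, and let $r=\lceil\log_2k\rceil$. In polynomial time we can find either a set of size at most $k$ with $\mathrm{eig}>1$, or regular point sets $X^{(1)},\dots,X^{(r)}$, with their projectors, such that*
$$\sqrt{\mathrm{eig}_{\rm OPT}(X)}\le r+1+\sum_j\sqrt{\mathrm{eig}_{\rm OPT}(X^{(j)})}.$$
*For every $C$, the value $\mathrm{eig}(C)$ in $X^{(j)}$ is at most its value in $X$.*

*Proof.* We describe one round, for points with $\|x_i\|^2\le\nu\le1$. Run the basic probes. By (1), the entries of $Q\circ Q$ exceeding $\nu/k$ form a symmetric matrix with row sums at most 1. The other entries form a matrix of Frobenius norm at most $\lambda\nu/2$.

Let $\bar\Pi$ project onto the eigenvectors of $Q\circ Q$ with eigenvalue above 2, and let $R=\bar\Pi(Q\circ Q)$. By Weyl's inequality, each such eigenvalue is at most twice the corresponding eigenvalue of the second matrix. So $\|R\|\le\lambda\nu$.

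The matrix $B=X^T(R\circ Q)X\succeq0$ has trace $\langle R,Q\circ Q\rangle=\|R\|^2$. Let $P$ project onto its eigenvectors with eigenvalue above $2\kappa^2$. Then $\|P\|^2=\operatorname{rank}P\le k\nu/2$.

The point set $X'=X(I-P)$ is regular. Indeed, $Q'\preceq Q$, and so $N'\preceq N$ by Fact 1.1. Thus $\Pi N'\Pi\preceq3I$ and $\bar\Pi N'\bar\Pi\preceq\frac32R$, which gives
$$X'^T\big((\bar\Pi N'\bar\Pi)\circ Q'\big)X'\preceq\tfrac32(I-P)B(I-P)\preceq3\kappa^2I.$$

Now probe $P$. The points $Px_i$ with $i\in T(P)$ have $\mathrm{eig}\le1$, and the others have squared norm at most $\nu/2$. Pass the latter to the next round, replacing the former by zero.

Projecting and zeroing points never increase $\mathrm{eig}(C)$. After $r$ rounds the squared norms are at most $1/k$, so the remaining optimum is at most 1. The lemma follows because $\sqrt{\mathrm{eig}_{\rm OPT}(X)}$ is a norm of $X$. □

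From now on, $X$ is regular and passes the basic probes.

### 4.3 Paths and grids

Write $Q=L+H$, where $H$ keeps the entries of absolute value above $\sigma$. Since $\sigma^2\ge1/k$, row $i$ of $H$ is supported in $T(x_i)$. Hence
$$\sum_jH_{ij}^2\le1,\qquad\sum_j|H_{ij}|\le1/\sigma.\tag{2}$$

For $a\in\mathbb R^d$, let $D(a)=\mathrm{diag}(Xa)$. A *path* is a tensor of order $2m$ of the form
$$W(a_1,\dots,a_m;b_1,\dots,b_m)=e_i^TS_m\cdots S_1e_i,\qquad S_s=D(a_s)\,\Pi_s\,D(b_s)\,G_s.$$
Here $i\in[n]$, and each *step* $s$ has one of three types:

- *light*: $(\Pi_s,G_s)=(\Pi,L)$;
- *heavy*: $(\Pi_s,G_s)=(\Pi,H)$;
- *spectral*: $(\Pi_s,G_s)=(\bar\Pi,Q)$.

The sum of all $3^mn$ paths is the *ring* $\operatorname{tr}\prod_{s}\big(D(a_s)D(b_s)Q\big)$.

**Lemma 4.4** *Take $M$ copies of a path. For each light step $s$, contract its $M$ legs $b_s$ with $M$ legs of a tensor $\omega^{(s)}$ that passes full probing. Leave all other legs open. The resulting tensor has norm at most*
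$$(3n^2)^M\prod_{s\ \rm light}\Big((4\sigma)^M\|\omega^{(s)}\|\Big)\prod_{s\ \rm not\ light}(2\mu)^M.$$

*Proof.* Give $\mathbb R^n$ the norm $\|h\|_*^2=h^TNh$. We apply the matrices from right to left, and measure the partial tensor after each $\Pi_s$. We use $\|\cdot\|_*$ on its $M$ factors $\mathbb R^n$ and the Euclidean norm on its open legs. For $s\ge2$, stage $s$ applies $D(a_{s-1})$, $G_s$, $D(b_s)$ and $\Pi_s$, in this order.

*Heavy step.* On one copy, the map is $h\mapsto\sum_j\Pi e_j\otimes x_j\otimes\sum_iH_{ji}h_ix_i$. The image has squared norm at most $3h^T(H^2\circ Q)h$. By Cauchy–Schwarz, (1) and (2), the absolute sum of row $i$ of $H^2\circ Q$ is at most
$$\sum_l|H_{il}|\sum_j|H_{lj}||Q_{ij}|\le\sum_l|H_{il}|\le1/\sigma.$$
So the map has norm at most $\sqrt{3/\sigma}\le2\mu$.

*Spectral step.* Let $\Xi=\sum_ih_ix_ix_i^T$, so that $\|\Xi\|\le\|h\|_*$. The image is $\sum_j\bar\Pi e_j\otimes x_j\otimes\Xi x_j$, and its squared norm is
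$$\operatorname{tr}\Big(\Xi\,X^T\big((\bar\Pi N\bar\Pi)\circ Q\big)X\,\Xi\Big)\le3\kappa^2\|h\|_*^2.$$
This map also has norm at most $2\mu$. In both cases, $M$ copies have norm at most $(2\mu)^M$.

*Light step.* Let $V_jh=\sum_iL_{ji}h_ix_i$ and $N_j=V_j^TV_j$. Splitting the indices at $T(x_j)$ gives
$$V_jV_j^T=\sum_iL_{ji}^2x_ix_i^T\preceq(\sigma^2+\lambda/k)I=2\sigma^2I.$$
Also $L^2\preceq2\lambda Q+2H^2$, and $H^2\circ Q\preceq H^2\circ\lambda I\preceq\lambda I$. So $\sum_jN_j=L^2\circ Q\preceq2\lambda N$.

If $\omega$ passes its probe, we use the first bound on $T(\omega)$ and the second outside it:
$$\sum_j\|\omega_j\|^2N_j\preceq\|\omega\|^2\Big(2\sigma^2I+\frac{2\lambda}kN\Big)\preceq4\sigma^2\|\omega\|^2N.$$
Induction on $M$ now gives, for $\omega=\omega^{(s)}$,
$$\sum_{J\in[n]^M}\|\omega_J\|^2\,N_{j_1}\otimes\cdots\otimes N_{j_M}\preceq(4\sigma^2)^M\|\omega\|^2N^{\otimes M}.$$
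The joint map on the $M$ copies is $h\mapsto\sum_J\Pi^{\otimes M}e_J\otimes\omega_J\otimes(V_{j_1}\otimes\cdots\otimes V_{j_M})h$. Since $\Pi N\Pi\preceq3I$, its norm is at most $(12\sigma^2)^{M/2}\|\omega\|\le(4\sigma)^M\|\omega\|$.

*The two ends.* The entries of $G_1e_i$ are at most 1 in absolute value, and $N\preceq(1+\lambda)I$. So after the first stage the norm is at most $(3n)^M$, times $\|\omega^{(1)}\|$ if that step is light. As $4\sigma,2\mu\ge1/n$, this exceeds the factor claimed for step 1 by at most $(3n^2)^M$. The final operation $e_i^TD(a_m)$ does not increase the norm. □

We now stack paths. A *grid* assigns a path $W_\pi$ to each *live* word $\pi$ over $[m]$ of length less than $m$. The empty word is live, and $\pi s$ is live if $\pi$ is live and step $s$ of $W_\pi$ is light.

A grid defines tensors $Y_0,\dots,Y_m$, where $Y_j$ has one *active* leg for each live word of length $j$. The tensor $Y_0$ is the $d\times d$ identity, with one leg active. To form $Y_{j+1}$:

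1. Take $m$ copies of $Y_j$, and one copy of $W_\pi$ for each live $\pi$ of length $j$.
2. Contract leg $a_s$ of $W_\pi$ with the active leg $\pi$ of the $s$-th copy of $Y_j$.
3. Leg $b_s$ of $W_\pi$ becomes the active leg $\pi s$ if step $s$ is light. Otherwise it stays open and is never used again.

In $Y_m$, the copies of a path $W_\pi$ with $|\pi|=j-1$ are indexed by words $(s_{j+1},\dots,s_m)$. Each word $(s_1,\dots,s_m)$ defines a *strand*. For $j=1,2,\dots$, the strand visits step $s_j$ in copy $(s_{j+1},\dots,s_m)$ of $W_{s_1\cdots s_{j-1}}$, and it stops after its first non-light step. Every step lies on exactly one strand, and every strand has two open legs.

Let $p$ be the number of path copies in $Y_m$. Let $t$ be the number of strands that end in a non-light step, and $g=m^m-t$ the number of other strands. The latter have $m$ steps each, so $g\le p$.

For a live word $\pi$, let $Z_\pi$ be the part of the network formed by all copies of the paths $W_{\pi'}$ such that $\pi$ is a prefix of $\pi'$. If $|\pi|=m$, let $Z_\pi$ be the identity matrix. Thus $Z_\emptyset=Y_m$.

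**Lemma 4.5** *If all the $Z_\pi$ pass full probing, then $\|Y_m\|\le(3n^2)^p(4\sigma)^{mp-t}(2\mu)^tn^{g/2}$.*

*Proof.* For different light steps $s$ of $W_\pi$, the networks $Z_{\pi s}$ are disjoint and are not joined to each other. The network $Z_\pi$ consists of the $m^{m-1-|\pi|}$ copies of $W_\pi$, with their legs $b_s$ contracted with $Z_{\pi s}$ for each light $s$. This is the situation of Lemma 4.4. Apply it from the longest words to the empty word. Each of the $g$ identity matrices has norm at most $\sqrt n$. □

That proof reads the grid from its last layer to its first. The next one reads it forwards. Write $Y(y)$ for the contraction of all legs of $Y$ with $y$.

**Lemma 4.6** *Let $y,z$ be unit vectors and $\tau>0$, with*
$$\sum_i\langle x_i,z\rangle^2\langle x_i,y\rangle\,x_i=\tau y.\tag{3}$$
*Then some grid has $|Y_m(y)|\ge\big(\tau^m/(3^mn)\big)^p$.*

*Proof.* Suppose $Y_j$ has been chosen and has $M$ active legs. Contract its other legs with $y$, and call the result $\omega$. The matrix
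$$A=\sum_{I\in[n]^M}\omega_I\,\langle x_I,y^{\otimes M}\rangle\,x_Ix_I^T$$
is symmetric. By (3), its quadratic form at $z^{\otimes M}$ is $\tau^MY_j(y)$. Since $m$ is even, $\operatorname{tr}A^m\ge\tau^{mM}Y_j(y)^m$.

This trace is the contraction of $m$ copies of $\omega$ with $M$ rings whose legs $b_s$ all receive $y$. Expand each ring into its $3^mn$ paths. Some choice of one path per ring gives
$$|Y_{j+1}(y)|\ge\big(\tau^m/(3^mn)\big)^M\,|Y_j(y)|^m.$$
The lemma follows by induction on $j$. □

### 4.4 The algorithm

The proofs of Lemmas 4.8–4.10 construct new tensors from a given tensor $\omega$. We call them *derived* from $\omega$. They depend only on $\omega$, $X$ and $\Pi$. If $\omega$ has order $M$, there are $2^{O(M)}$ of them, each of order at most $3mM$.

> GRIDTEST($X,\Pi$):
> 1. Run the basic probes.
> 2. Let $\mathcal F_0$ consist of the standard basis of $\mathbb R^d$ and all tensors $Z_\pi$ of all grids.
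> 3. For $0\le\ell<3m$, let $\mathcal F_{\ell+1}$ consist of $\mathcal F_\ell$ and all tensors derived from its members.
> 4. Fully probe every tensor in $\mathcal F_{3m}$.

All orders are at most $m^{O(m)}$, and the running time is $n^{m^{O(m)}}$.

Assume that all probes pass, and let $\gamma=\mathrm{eig}_{\rm OPT}(X)>0$. Let $S$ be an optimal set and $u$ a unit top eigenvector of $Q_S$. Put $z=\gamma^{-1/2}\sum_{i\in S}u_ix_i$. Then $\|z\|=1$ and $\sum_{i\in S}\langle x_i,z\rangle^2=\gamma$.

Let $y$ be a unit top eigenvector of $\sum_i\langle x_i,z\rangle^2x_ix_i^T$, with eigenvalue $\tau$. Then (3) holds, and
$$\tau\ge\sum_{i\in S}\langle x_i,z\rangle^4\ge\gamma^2/k.\tag{4}$$

The vectors $y$ and $z$ appear only in the analysis. We measure how well the computed tensors correlate with a vector $a$ by
$$\mathrm{cor}_\ell(a)=\max_{0\ne\omega\in\mathcal F_\ell}\big(|\omega(a)|/\|\omega\|\big)^{1/\mathrm{order}(\omega)}.$$
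This is nondecreasing in $\ell$, and lies in $[n^{-1/2},1]$ for unit vectors. All levels below are understood to be at most $3m$.

**Lemma 4.7** $\mathrm{cor}_\ell(z)\le\gamma^{-1/2}$.

*Proof.* Let $\omega$ have order $M$. Applying Fact 4.1 once per leg gives $\sum_{I\in S^M}\omega_I^2\le\|\omega\|^2$. Now use the definition of $z$ and Cauchy–Schwarz. □

**Lemma 4.8** *If $\omega\in\mathcal F_\ell$ has $r$ legs contracted with $a$ and the other $r'$ with $b$, then the result has absolute value at most $\mathrm{cor}_{\ell+1}(a)^r\,\mathrm{cor}_{\ell+1}(b)^{r'}\|\omega\|$. Consequently,*
$$\mathrm{cor}_\ell(a+b)\le\mathrm{cor}_{\ell+1}(a)+\mathrm{cor}_{\ell+1}(b).$$

*Proof.* We may assume $r,r'\ge1$. View $\omega$ as a matrix $U$ between the two groups of legs. The derived tensors are $U_1=(UU^T)^{1/2}$ and $U_2=(U^TU)^{1/2}$, both of norm $\|\omega\|$. The singular value decomposition and Cauchy–Schwarz give
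$$\langle a^{\otimes r},Ub^{\otimes r'}\rangle^2\le U_1(a)\,U_2(b).$$
This proves the first claim. The second follows by expanding $(a+b)^{\otimes M}$. □

Unlike $z$, the vector $y$ need not be a combination of few input points. The next two lemmas bound its correlation using (3).

**Lemma 4.9** *For each $a\in\{y,z\}$,*
$$\tau\,\mathrm{cor}_\ell(y)\le n^\delta\sigma\sqrt{1+\kappa}\;\mathrm{cor}_{\ell+2}(a)+\mathrm{cor}_{\ell+2}(y)/\gamma.$$

*Proof.* Let $\omega\in\mathcal F_\ell$ have order $M$, and normalize $\|\omega\|=1$. Call position $c$ of $I\in[n]^M$ *marked* if $i_c\in T(\omega_{i_1\cdots i_{c-1}})$, where the probed leg is leg $c$.

Fix $B\subseteq[M]$ and let $r=M-|B|$. For $J\in[n]^r$, define
$$g_J=\sum_I\omega_I\bigotimes_{c\in B}x_{i_c}^{\otimes3},$$
where $I$ ranges over the tuples that equal $J$ outside $B$ and whose marked set is exactly $B$.

We claim that $\|g_J\|\le k^{-r/2}$. To see this, sum from the last position backwards. For a fixed prefix $I'$, the partial sum has norm at most $\|\omega_{I'}\|$, times $k^{-1/2}$ for each later position outside $B$. At a position outside $B$, this follows from the second part of Fact 4.1. At a position in $B$, it follows from Fact 1.2 on the probed set, together with the first part of Fact 4.1.

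Let $\hat g_J$ be $g_J$ with each triple of legs contracted with $z\otimes z\otimes y$. By (3),
$$\tau^M\omega(y)=\sum_Bv_B,\qquad v_B=\sum_J\hat g_J\,\langle x_J,z^{\otimes r}\rangle^2\langle x_J,y^{\otimes r}\rangle.$$
For either choice of $a$, we have $|v_B|\le\|A\|_{op}$, where $A=\sum_J\hat g_J\langle x_J,a^{\otimes r}\rangle x_Jx_J^T$. Thus $|v_B|^m\le\operatorname{tr}A^m$. This trace is a contraction of the derived tensor
$$\Omega=\sum_{J_1,\dots,J_m}\prod_{s=1}^m\langle x_{J_s},x_{J_{s+1}}\rangle\ \bigotimes_{s=1}^m(g_{J_s}\otimes x_{J_s}),\qquad J_{m+1}=J_1.$$

Expanding the square gives $\|\Omega\|^2=\operatorname{tr}\Psi^m$, where
$$\Psi=\sum_{J,J'}\langle g_J,g_{J'}\rangle\langle x_J,x_{J'}\rangle\;x_Jx_J^T\otimes x_{J'}x_{J'}^T.$$
Up to the order of factors, $\pm\Psi\preceq k^{-r}\Psi_1^{\otimes r}$, where $\Psi_1=\sum_{i,j}|Q_{ij}|\,x_ix_i^T\otimes x_jx_j^T$. Splitting at $T(x_i)$ gives $\sum_j|Q_{ij}|x_jx_j^T\preceq(1+\kappa)I$, so $\Psi_1\preceq\lambda(1+\kappa)I$. As $\Psi$ has dimension at most $n^{2r}$,
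$$\|\Omega\|^{1/m}\le\big(n^\delta\sigma\sqrt{1+\kappa}\big)^r.$$
Lemmas 4.7 and 4.8 now give
$$|v_B|\le\big(n^\delta\sigma\sqrt{1+\kappa}\;\mathrm{cor}_{\ell+2}(a)\big)^r\big(\mathrm{cor}_{\ell+2}(y)/\gamma\big)^{|B|}.$$
Sum over $B$ and take the $M$-th root. □

**Lemma 4.10** $\quad\tau\,\mathrm{cor}_\ell(y)\le\dfrac{\sqrt3}\gamma\Big(\sqrt{1+\kappa}+\kappa\,\mathrm{cor}_{\ell+3}(y)\Big).$

*Proof.* Define $E$ by $Ee_i=x_i\otimes x_i$, so that $E^TE\preceq N$. Let $q=E^T(z\otimes z)$. By (3), $\tau y=f_1+f_2$, where $f_1=X^TD(y)\Pi q$ and $f_2=X^TD(y)\bar\Pi q$. By Lemma 4.8, it suffices to bound $\mathrm{cor}_{\ell+1}$ of each. Let $\omega\in\mathcal F_{\ell+1}$ have order $M$.

For $f_2$, define $\Gamma a=\sum_i\langle x_i,a\rangle\,x_i\otimes E\bar\Pi e_i$. Then $\langle a,f_2\rangle=\langle\Gamma a,y\otimes z\otimes z\rangle$, and regularity gives $\Gamma^T\Gamma\preceq3\kappa^2I$. Applying Lemmas 4.7 and 4.8 to the derived tensor $\Gamma^{\otimes M}\omega$ shows that
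$$\mathrm{cor}_{\ell+1}(f_2)\le\sqrt3\,\kappa\,\mathrm{cor}_{\ell+3}(y)/\gamma.$$

For $f_1$, Cauchy–Schwarz and $\|y\|=1$ give
$$\omega(f_1)^2\le\Big\|\sum_I\omega_I\prod_c(\Pi q)_{i_c}\,x_I\Big\|^2=\Omega(z).$$
Here $\Omega$ is the derived tensor of order $4M$ given by
$$\Omega=\sum_{I,J}\omega_I\omega_J\langle x_I,x_J\rangle\;(E\Pi)^{\otimes M}e_I\otimes(E\Pi)^{\otimes M}e_J.$$
Since $\|E\Pi\|_{op}^2\le3$, we have $\|\Omega\|\le3^M\|R(\omega)\|$, where $R(\omega)=\sum_I\omega_I^2\,x_I\otimes x_I$.

We claim that $\|R(\omega)\|\le(1+\kappa)^M\|\omega\|^2$, and use induction on $M$. Up to the order of legs, $R(\omega)=\sum_ix_i\otimes x_i\otimes R(\omega_i)$. Use the triangle inequality on $T(\omega)$ and Fact 1.2 outside it. By Fact 4.1,
$$\|R(\omega)\|\le(1+\kappa)^{M-1}\|\omega\|^2\big(1+\sqrt{\lambda n}/k\big).$$
This proves the claim, as $\sqrt{\lambda n}/k\le\kappa$. By Lemma 4.7, $\Omega(z)\le\gamma^{-2M}\|\Omega\|$. Therefore $\mathrm{cor}_{\ell+1}(f_1)\le\sqrt{3(1+\kappa)}/\gamma$. □

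### 4.5 The approximation ratio

**Lemma 4.11** *If $X$ is regular and all probes of GRIDTEST pass, then $\gamma\le11\,n^{1/4+2\delta}$.*

*Proof.* Let $\Lambda=\gamma^2/\sqrt{\lambda k}=\gamma^2/\sqrt{2n}$, and suppose for contradiction that $\Lambda>72n^{4\delta}$. By (1), we have $\gamma\le\lambda$ and $\gamma\le\|Q_S\|\le\sqrt k$. With (4), these give
$$\tau\ge\Lambda\sigma,\qquad\frac1{\gamma\tau}\le\frac1{\Lambda^2},\qquad\frac\kappa{\gamma\tau}\le\frac1{\Lambda^2}.\tag{5}$$
Since $\mathrm{cor}_\ell(y)$ is nondecreasing and lies in $[n^{-1/2},1]$, some $\ell\le3m-3$ has $\mathrm{cor}_{\ell+3}(y)\le n^\delta\alpha$, where $\alpha=\mathrm{cor}_\ell(y)$. There are two cases.

(i) Suppose $\kappa\le1$. Apply Lemma 4.9 with $a=y$, and divide by $\tau\alpha$. By (5), we get $1\le\sqrt2\,n^{2\delta}/\Lambda+n^\delta/\Lambda^2$, which is false.

(ii) Suppose $\kappa>1$. Apply Lemma 4.9 with $a=z$, and also Lemma 4.10. By (5), the term involving $y$ on each right-hand side is at most $\tau\alpha/2$. Therefore
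$$\alpha\le\frac{2n^\delta\sigma\sqrt{2\kappa}}{\tau\sqrt\gamma}\le\sqrt{\frac\kappa\gamma},\qquad\alpha\le\frac{2\sqrt{6\kappa}}{\gamma\tau}\le\frac{\sqrt\kappa}{\gamma\sigma}.$$
The first bound gives $\alpha^2\sigma^{-1/2}\le\sigma$, because $\kappa\sigma^{-3/2}=(\lambda k)^{1/4}\le\gamma$. The second gives $\alpha^2\kappa\le\lambda/\gamma^2=\sigma/\Lambda\le\sigma$. Hence $\alpha^2\mu\le2\sigma$.

Now take the grid of Lemma 4.6. Its tensor $Y_m$ belongs to $\mathcal F_0$ and has $2(t+g)$ legs. Using $\alpha\le1$, $g\le p$ and Lemma 4.5,
$$\Big(\frac{\tau^m}{3^mn}\Big)^p\le\alpha^{2t}\|Y_m\|\le(3n^2)^p(4\sigma)^{mp-t}(2\alpha^2\mu)^tn^{g/2}\le(3n^3)^p(4\sigma)^{mp}.$$
Taking $mp$-th roots gives $\tau\le36n^{4\delta}\sigma$, which contradicts (5).

So $\gamma^2\le72\sqrt2\,n^{1/2+4\delta}$. □

For a general input with $\|x_i\|\le1$, apply Lemma 4.3 and run GRIDTEST on each regular set. We either find a set with $\mathrm{eig}>1$, or certify that $\mathrm{eig}_{\rm OPT}(X)=O(n^{1/4+2\delta}\log^2n)$.

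To finish, let $\theta_0=\max_iQ_{ii}$, which we may assume is positive. The optimum lies in $[\theta_0,k\theta_0]$. Run the test on $Q/\theta$ for $\theta=\theta_0,2\theta_0,4\theta_0,\dots$, and stop at the first $\theta$ for which all probes pass. The preceding run, or a single point if there is none, provides a solution of value at least $\theta/2$. Choosing $m\ge3/\epsilon$ and applying Theorem 3.2, we obtain:

**Theorem 4.12** *For every fixed $\epsilon\in(0,1/2)$, there are deterministic $O(n^{1/4+\epsilon})$-approximation algorithms for SPARSE-PCA and PSD-BQP, valid for every $n\times n$ positive semidefinite $Q$ and every $k\le n$. Their running time is $n^{(1/\epsilon)^{O(1/\epsilon)}}$ in exact real arithmetic with eigendecompositions.*

## 5 Conclusion and Future Work

We have lowered the approximation exponent of SPARSE-PCA from $1/3$ to $1/4+\epsilon$, and obtained the same exponent for positive semidefinite BQP. The algorithm guesses a bounded number of points, as core-set methods do, and uses them in tensor networks built from the whole input.

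Several questions remain. Our running time is far from practical, and it would be good to reduce it to $n^{O(1/\epsilon)}$, the time known for Densest $k$-Subgraph [2]. We prove no lower bound, and it is natural to ask whether the barrier at $1/4$ follows from a worst-case assumption. Finally, the analysis uses that $\sum_ix_i^{\otimes4}$ is a moment tensor. It would be interesting to know whether grids also help in maximizing general quartic forms over the sphere.
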